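\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}

\title[Finite convergence in multi-objective convex optimization]{A short proof of finite convergence in multi-objective convex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lee, Sisarat and Jiao showed that, under a Hessian condition, an efficient solution of a multi-objective convex polynomial program can be read off from a semidefinite relaxation of finite order. Their proof rests on Scheiderer's local-global principle and on Nie's flat truncation theorem. We give a proof that needs neither. First, by completing a square and summing a geometric series, we write the normalized Lagrangian as a sum of squares plus $\|x-\bar x\|^2$ times a polynomial that is strictly positive on a given compact set. This leads to a certificate of quadratic growth at the minimizer $\bar x$. Finite convergence, recovery of $\bar x$ and flat truncation then follow by applying a linear functional to that certificate. The only result quoted from real algebraic geometry is the classical Krivine--Stengle theorem for strictly positive polynomials.
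\end{abstract}

\maketitle

\section{Introduction}

Let $f_1,\ldots,f_p$ and $g_1,\ldots,g_m$ be convex polynomials on $\R^n$, and put $f:=(f_1,\ldots,f_p)$. We study the problem
\begin{equation}\label{MP}
\mathrm{Min}_{\R^p_+}\ f(x)\quad\text{subject to}\quad x\in K:=\{x\in\R^n: g_i(x)\le0,\ i=1,\ldots,m\}, \tag{MP}
\end{equation}
where $K$ is nonempty and may be unbounded.

\begin{definition}
A point $\bar x\in K$ is an \emph{efficient solution} of \eqref{MP} if no $x\in K$ satisfies both $f(x)\ne f(\bar x)$ and $f_j(x)\le f_j(\bar x)$ for all $j$.
\end{definition}

\subsection{Scalarization}
Throughout, we fix $\lambda\in\operatorname{int}\R^p_+$ and $z\in K$, and write $F:=\lambda^Tf$. The hybrid method \cite{Ehrgott} replaces \eqref{MP} by the scalar convex problem
\begin{equation}\label{Pz}
\bar f_z:=\inf_{x\in K_z}F(x),\qquad K_z:=\{x\in K: f_j(x)\le f_j(z),\ j=1,\ldots,p\}. \tag{$\mathrm P_z$}
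\end{equation}
Lee, Sisarat and Jiao \cite{LSJ} attach two Lasserre-type hierarchies \cite{Lasserre2001} to \eqref{Pz}. Their main result is that each hierarchy, under its own Hessian condition, becomes exact at a finite order, and that the first-order moments of an optimal solution then form an efficient solution of \eqref{MP}. It comes in three stages: representation \cite[Theorems 4.1 and 4.2]{LSJ}, finite convergence \cite[Theorems 4.3 and 4.5]{LSJ}, and extraction \cite[Theorems 5.1 and 5.2]{LSJ}. We prove all six statements.

\subsection{Convex polynomial optimization}
The difficulty is that the polynomial to be represented vanishes at the minimizer, so theorems on strictly positive polynomials, such as Schm\"udgen's \cite{Schmudgen}, do not apply to it. We recall three ways of treating such a zero.

Lasserre \cite{Lasserre2009}, following Helton and Nie \cite{HN}, applies a Positivstellensatz for matrix polynomials \cite{SH} to an integrated Hessian. The matrix theorem also serves in the recent work of \DJ ura\v{s}inovi\'c and Lasserre \cite{DL}. De Klerk and Laurent \cite{dKL} use instead Scheiderer's local-global principle \cite{Scheiderer2003,Scheiderer2005}, which passes from representations in completed local rings to a global one; see also \cite{Marshall2006}. Jeyakumar, Ph\d{a}m and Li \cite{JPL} extend this approach to noncompact feasible sets, and \cite{LSJ} adapts their proof. A third way is the theory of pure states on ideals, due to Burgdorf, Scheiderer and Schweighofer \cite{BSS}.

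Extraction is a separate step in \cite{LSJ}. It requires a finiteness condition on critical points, Nie's flat truncation theorem \cite{Nie}, and the existence of atomic measures for flat moment sequences.

\subsection{Contributions}
Our proof uses none of these tools.
\begin{itemize}
\item First, we remove the zero by an explicit identity (Lemma~\ref{lem:zero}). What remains is one strictly positive scalar polynomial on a compact set defined by one inequality.
\item Second, we obtain both representations with a spare term $\delta\|x-\bar x\|^2$ (Theorem~\ref{thm:rep}), and hence the finite convergence of both hierarchies (Theorem~\ref{thm:conv}).
\item Third, the spare term reduces extraction and flat truncation to the Cauchy--Schwarz inequality. It also gives an error bound for inexact solutions (Theorem~\ref{thm:main}).
\end{itemize}
The strictly positive case is a known instance of Schm\"udgen's theorem. We include its short proof (Lemma~\ref{lem:pos}), so that the whole argument from the Krivine--Stengle theorem onward is on the page. That theorem also underlies the proofs in \cite{JPL,LSJ}, through Schm\"udgen's.

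Several of the devices have precedents. High even powers are used as damping factors by Schweighofer \cite{Schweighofer} and Averkov \cite{Averkov}, and truncated geometric series occur in the ``basic lemma'' of Kuhlmann, Marshall and Schwartz \cite{KMS}. The preprint \cite{Quant}, on bounds for the exact relaxation order, uses polynomial localization factors to pass from local to global quadratic growth. The last step of our extraction argument is standard; compare \cite[Theorem 4.2]{CZ}, where a positive definite Gram matrix plays the role of the spare term.

Section~\ref{sec:pre} fixes notation and states the results we quote. Section~\ref{sec:rep} proves the representations and finite convergence, Section~\ref{sec:eff} recovers the efficient solution, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\Sigma$ be the cone of sums of squares in $\R[x]$, and let $\Sigma_{2d}$ consist of its elements of degree at most $2d$. For $u\in\R[x]$ put
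\[
S(u):=\{x\in\R^n:u(x)\ge0\},\qquad T(u):=\{\sigma_0+\sigma_1u:\sigma_0,\sigma_1\in\Sigma\}.
\]
Since $u^2\in\Sigma$, the cone $T(u)$ is closed under multiplication. Apart from the Lagrange multiplier theorem for convex programs, stated in Section~\ref{sec:rep}, we quote only the following result.

\begin{theorem}[{Krivine \cite{Krivine}, Stengle \cite{Stengle}; see \cite[Chapter 2]{Marshall2008}}]\label{thm:KS}
If $\psi\in\R[x]$ is strictly positive on $S(u)$, then $a\psi-1\in T(u)$ for some $a\in T(u)$.
\end{theorem}

Write $q:=\|x\|^2$. For $0\le i\le d$, let $w_{i,d}$ be the column vector of all products $x_{l_1}\cdots x_{l_j}$ with $i\le j\le d$, with one entry for each ordered tuple $(l_1,\ldots,l_j)$. Then $\|w_{i,d}\|^2=q^i+\cdots+q^d$. If $G$ is a real symmetric matrix, then $CI-G\succeq0$ for some $C>0$, and so
\begin{equation}\label{eq:gram}
C(q^i+\cdots+q^d)-w_{i,d}^TG\,w_{i,d}\in\Sigma .
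\end{equation}

Let $v_d(x):=(x^\alpha)_{|\alpha|\le d}$. A vector $y=(y_\alpha)_{|\alpha|\le2k}$ defines a linear functional $E_y$ on the polynomials of degree at most $2k$ by $E_y(x^\alpha):=y_\alpha$. For $s\in\R[x]$ with $2d+\deg s\le 2k$, the localizing matrix is
\[
M_d(sy):=\big(E_y(s\,x^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le d},
\]
and $s=1$ gives the moment matrix $M_d(y)$. Thus $M_d(sy)\succeq0$ if and only if $E_y(\sigma s)\ge0$ for all $\sigma\in\Sigma_{2d}$.

We also need a simple fact about convex polynomials (cf.\ \cite[Lemma 3.1]{JPL}).

\begin{lemma}\label{lem:compact}
If $\phi\in\R[x]$ is convex, $\nabla^2\phi(\bar x)\succ0$ and $c\ge\phi(\bar x)$, then $S(c-\phi)$ is compact.
\end{lemma}

\begin{proof}
The set is closed and convex, and it contains $\bar x$. If it were unbounded, it would contain a ray $\{\bar x+tv:t\ge0\}$ with $v\ne0$. But $t\mapsto\phi(\bar x+tv)$ is a convex polynomial of degree at least two, so it tends to $+\infty$.
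\end{proof}

\section{Representation and finite convergence}\label{sec:rep}

\subsection{Representations with quadratic growth}
The following lemma is the main step. It does not involve convexity.

\begin{lemma}\label{lem:zero}
Let $S\subset\R^n$ be compact and let $h\in\R[x]$. Suppose that $h(\bar x)=0$, $\nabla h(\bar x)=0$, $\nabla^2h(\bar x)\succ0$, and $h>0$ on $S\setminus\{\bar x\}$. Then
\[
h=\sigma+\|x-\bar x\|^2\psi
\]
for some $\sigma\in\Sigma$ and some $\psi\in\R[x]$ that is strictly positive on $S$.
\end{lemma}

\begin{proof}
After a translation, $\bar x=0$. Put $A:=\frac12\nabla^2h(0)$, $d:=\deg h$ and $w:=w_{2,d}$, and choose $\epsilon>0$ with $A\succeq2\epsilon I$. Each monomial of $h$ of degree at least three is a variable times an entry of $w$. Hence, for some real matrix $B$,
\begin{align*}
h&=x^TAx+2\epsilon\,x^TBw\\
&=\epsilon q+x^T(A-2\epsilon I)x+\epsilon\|x+Bw\|^2-\epsilon\|Bw\|^2 .
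\end{align*}
Applying \eqref{eq:gram} with $G=\epsilon B^TB$ to the last term, we get
\[
h=\tau+q\psi_0,\qquad\text{where }\tau\in\Sigma\text{ and }\psi_0:=\epsilon-C(q+\cdots+q^{d-1}).
\]

The polynomial $\psi_0$ is positive at the origin. To gain positivity on all of $S$, we move most of $\tau$ into the second summand. Choose $R>0$ with $q\le R$ on $S$, and put $\theta:=1-q/R$. For every $N\ge1$, the geometric series gives
\begin{equation}\label{eq:key}
h=\theta^{2N}\tau+q\psi_N,\qquad \psi_N:=\psi_0+\frac{\tau}{R}\,\big(1+\theta+\cdots+\theta^{2N-1}\big).
\end{equation}
On $S$ we have $\theta\ge0$ and $\tau\ge0$, so $\psi_N$ is nondecreasing in $N$ there. At the origin, $\psi_N(0)\ge\epsilon$. At any other point $x\in S$ we have $0\le\theta(x)<1$, so \eqref{eq:key} gives $\psi_N(x)\to h(x)/q(x)>0$. The relatively open sets $\{x\in S:\psi_N(x)>0\}$ therefore increase and cover $S$. By compactness, one of them equals $S$. For that $N$, take $\sigma:=\theta^{2N}\tau$ and $\psi:=\psi_N$.
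\end{proof}

The next lemma is Schm\"udgen's theorem \cite{Schmudgen} for one inequality, and we claim no novelty for it. The first half of the proof is a variant of the argument of Berr and W\"ormann \cite{BW}. The second half is the classical descent for Archimedean cones; see \cite{BS,Krivine}.

\begin{lemma}\label{lem:pos}
If $S(u)$ is compact and $\psi\in\R[x]$ is strictly positive on $S(u)$, then $\psi-\delta\in T(u)$ for some $\delta>0$.
\end{lemma}

\begin{proof}
Put $T:=T(u)$, and write $s\le_Ts'$ if $s'-s\in T$. Such inequalities can be added, and multiplied by elements of $T$.

We first show that every polynomial is $\le_T$ some positive constant. Choose $R>0$ with $q<R$ on $S(u)$. Theorem~\ref{thm:KS} gives $b\in T$ with $1\le_Tb(1-q/R)$. Hence $1\le_Tb$ and $bq\le_TRb$, and by induction $bq^j\le_TR^jb$ for all $j$. Every polynomial $s$ has the form $w_{0,d}^TGw_{0,d}$, so multiplying \eqref{eq:gram} by $b$ gives a constant $c_s>0$ with $bs\le_Tc_sb$. For $s=b$ this yields
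\[
c_b(c_b-b)=(c_b-b)^2+(c_bb-b^2)\in T,
\]
that is, $b\le_Tc_b$. For arbitrary $s$ we have $1-s+s^2\in\Sigma$, and therefore
\[
s\le_T1+s^2\le_Tb(1+s^2)\le_Tc_{1+s^2}\,b\le_Tc_{1+s^2}\,c_b .
\]

Now Theorem~\ref{thm:KS} gives $a\in T$ with $1\le_Ta\psi$. By the first part, there are constants $\Lambda>0$ and $t\ge0$ with $a\le_T\Lambda$ and $\psi+t\in T$. For any such $t$,
\[
1\le_Ta\psi\le_Ta(\psi+t)\le_T\Lambda(\psi+t),
\]
so $\psi+t-1/\Lambda\in T$. We may thus lower $t$ by the fixed amount $1/\Lambda$ as long as $t\ge0$. After finitely many steps $t<0$, and we take $\delta:=-t$.
\end{proof}

We return to \eqref{Pz}. As in \cite{LSJ}, consider the cones
\begin{align*}
\mathcal Q&:=\Big\{\sigma_0-\sum_{i=1}^m\sigma_ig_i+\sum_{j=1}^p\bar\sigma_j\big(f_j(z)-f_j\big)\Big\},\\
\mathcal M&:=\Big\{\sigma_0-\sum_{i=1}^m\mu_ig_i+\sum_{j=1}^p\nu_j\big(f_j(z)-f_j\big)+\sigma\big(F(z)-F\big)\Big\},
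\end{align*}
where $\sigma,\sigma_0,\sigma_i,\bar\sigma_j$ range over $\Sigma$ and $\mu_i,\nu_j$ over $\R_+$. All their elements are nonnegative on $K_z$. The Lagrangian of \eqref{Pz} is
\[
L_z(x,\mu,\nu):=F(x)+\sum_{i=1}^m\mu_ig_i(x)+\sum_{j=1}^p\nu_j\big(f_j(x)-f_j(z)\big).
\]
A \emph{saddle point} is a triple $(\bar x,\bar\mu,\bar\nu)\in K_z\times\R^m_+\times\R^p_+$ such that
\[
L_z(x,\bar\mu,\bar\nu)\ge L_z(\bar x,\bar\mu,\bar\nu)\ge L_z(\bar x,\mu,\nu)
\quad\text{for all }(x,\mu,\nu)\in\R^n\times\R^m_+\times\R^p_+ .
\]
The two hypotheses below are Assumptions 4.1 and 4.2 of \cite{LSJ}.

\begin{assumption}\label{A1}
The function $L_z$ has a saddle point $(\bar x,\bar\mu,\bar\nu)$ at which $\nabla^2_{xx}L_z\succ0$.
\end{assumption}

\begin{assumption}\label{A2}
Some point satisfies all $m+p$ inequalities defining $K_z$ strictly, and $\nabla^2F(\bar x)\succ0$ at a minimizer $\bar x$ of \eqref{Pz}.
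\end{assumption}

The multiplier theorem \cite[Theorems 28.2 and 28.3]{Rockafellar} says that every minimizer of a strictly feasible convex program extends to a saddle point of its Lagrangian. By convexity, $\nabla^2_{xx}L_z\succeq\nabla^2F$. So Assumption~\ref{A2} implies Assumption~\ref{A1}, with the same $\bar x$.

\begin{theorem}\label{thm:rep}
\leavevmode
\begin{itemize}
\item[(i)] Under Assumption~\ref{A1}, $\bar x$ is the unique minimizer of \eqref{Pz}, and
\[
F-\bar f_z-\delta\|x-\bar x\|^2\in\mathcal Q\quad\text{for some }\delta>0 .
\]
\item[(ii)] Under Assumption~\ref{A2}, the same holds with $\mathcal M$ in place of $\mathcal Q$.
\end{itemize}
In particular, $F-\bar f_z$ lies in $\mathcal Q$ in case {\rm(i)} and in $\mathcal M$ in case {\rm(ii)}.
\end{theorem}

\begin{proof}
In both cases Assumption~\ref{A1} holds. Put $\ell:=L_z(\cdot,\bar\mu,\bar\nu)$, so that
\begin{equation}\label{eq:diff}
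F-\ell=-\sum_{i=1}^m\bar\mu_ig_i+\sum_{j=1}^p\bar\nu_j\big(f_j(z)-f_j\big).
\end{equation}
For $x\in K_z$ we have $F(x)\ge\ell(x)\ge\ell(\bar x)\ge L_z(\bar x,0,0)=F(\bar x)$. Hence $\ell(\bar x)=F(\bar x)=\bar f_z$. The convex polynomial $h:=\ell-\bar f_z$ thus attains its minimum $0$ over $\R^n$ at $\bar x$, and $\nabla^2h(\bar x)\succ0$. So $\bar x$ is an isolated point of the convex set of minimizers of $h$, and $h>0$ everywhere else. In particular, $\bar x$ is the only minimizer of \eqref{Pz}.

Put $u:=F(z)-\ell$ in case (i) and $u:=F(z)-F$ in case (ii). Since $z\in K_z$, we have $u(\bar x)=F(z)-\bar f_z\ge0$, so $S(u)$ is compact by Lemma~\ref{lem:compact}. Lemma~\ref{lem:zero} with $S=S(u)$, followed by Lemma~\ref{lem:pos}, gives
\[
h-\delta\|x-\bar x\|^2=\sigma+\|x-\bar x\|^2(\psi-\delta)\in T(u).
\]
In other words, for some $\sigma_0,\sigma_1\in\Sigma$,
\[
F-\bar f_z-\delta\|x-\bar x\|^2=\sigma_0+(F-\ell)+\sigma_1u .
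\]
In case (ii), the right-hand side lies in $\mathcal M$ by \eqref{eq:diff}. In case (i), it lies in $\mathcal Q$ by \eqref{eq:diff} and the identity $u=(F-\ell)+\sum_j\lambda_j(f_j(z)-f_j)$.
\end{proof}

\subsection{Finite convergence of the two hierarchies}
Put $r_i:=\lceil\deg g_i/2\rceil$, $d_j:=\lceil\deg f_j/2\rceil$, $d_f:=\max_jd_j$ and $k_0:=\max\{d_f,r_1,\ldots,r_m\}$. Under either assumption, $k_0\ge1$. For $k\ge k_0$, the two relaxations of \cite{LSJ} are the following programs in $y=(y_\alpha)_{|\alpha|\le2k}$:
\begin{equation}\label{Qk}
\begin{aligned}
\inf\ E_y(F)\quad\text{s.t.}\quad&y_0=1,\quad M_k(y)\succeq0,\\
&M_{k-r_i}(-g_iy)\succeq0\quad\text{for all }i,\\
&M_{k-d_j}\big((f_j(z)-f_j)y\big)\succeq0\quad\text{for all }j,
\end{aligned}\tag{$\mathrm Q^k_z$}
\end{equation}
and
\begin{equation}\label{Pk}
\begin{aligned}
\inf\ E_y(F)\quad\text{s.t.}\quad&y_0=1,\quad M_k(y)\succeq0,\\
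&E_y(g_i)\le0,\quad E_y(f_j)\le f_j(z)\quad\text{for all }i,j,\\
&M_{k-d_f}\big((F(z)-F)y\big)\succeq0 .
\end{aligned}\tag{$\mathrm P^k_z$}
\end{equation}
Define $\mathcal Q_k\subset\mathcal Q$ and $\mathcal M_k\subset\mathcal M$ by the degree bounds
\[
\sigma_0\in\Sigma_{2k},\quad\sigma_i\in\Sigma_{2(k-r_i)},\quad\bar\sigma_j\in\Sigma_{2(k-d_j)},\quad\sigma\in\Sigma_{2(k-d_f)} .
\]
These cones increase with $k$ and exhaust $\mathcal Q$ and $\mathcal M$. Let $\mathcal C_k$ stand for $\mathcal Q_k$ in the case of \eqref{Qk} and for $\mathcal M_k$ in the case of \eqref{Pk}. Then $y$ is feasible exactly when $y_0=1$ and $E_y\ge0$ on $\mathcal C_k$, and the dual program is
\[
\sup\{\gamma\in\R:F-\gamma\in\mathcal C_k\}.
\]

\begin{theorem}\label{thm:conv}
Consider \eqref{Qk} under Assumption~\ref{A1}, or \eqref{Pk} under Assumption~\ref{A2}. There are $\delta>0$ and $\bar k\ge k_0$ such that, for all $k\ge\bar k$, the relaxation and its dual both have the value $\bar f_z$ and both attain it. Moreover, every feasible $y$ satisfies
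\begin{equation}\label{eq:growth}
E_y(F)-\bar f_z\ \ge\ \delta\,E_y\big(\|x-\bar x\|^2\big)\ \ge\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rep}, $F-\bar f_z-\delta\|x-\bar x\|^2\in\mathcal C_k$ for all large $k$. Applying $E_y$ gives \eqref{eq:growth}. The vector $y=v_{2k}(\bar x)$ is feasible and has value $\bar f_z$, so it is optimal. For the dual, adding $\delta\|x-\bar x\|^2\in\Sigma_2$ shows that $F-\bar f_z\in\mathcal C_k$. Conversely, if $F-\gamma\in\mathcal C_k$, then evaluation at $\bar x$ gives $\gamma\le\bar f_z$.
\end{proof}

\section{Finding efficient solutions}\label{sec:eff}

Write $x(y):=(E_y(x_1),\ldots,E_y(x_n))$ for the vector of first-order moments of $y$. Following \cite{Nie,LSJ}, we say that $y$ has a \emph{flat truncation} if $\rank M_t(y)=\rank M_{t-k_0}(y)$ for some integer $t$ with $k_0\le t\le k$.

\begin{theorem}\label{thm:main}
Consider \eqref{Qk} under Assumption~\ref{A1}, or \eqref{Pk} under Assumption~\ref{A2}. Let $\delta$ and $\bar k$ be as in Theorem~\ref{thm:conv}, and let $k\ge\bar k$.
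\begin{itemize}
\item[(i)] Every feasible $y$ satisfies $\delta\|x(y)-\bar x\|^2\le E_y(F)-\bar f_z$.
\item[(ii)] For every optimal $\bar y$, the point $x(\bar y)$ equals $\bar x$ and is an efficient solution of \eqref{MP}.
\item[(iii)] If also $k\ge2k_0$, then every optimal $\bar y$ has a flat truncation, namely $\rank M_{k_0}(\bar y)=\rank M_0(\bar y)=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $M_k(y)\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\big(E_y((x_i-\bar x_i)s)\big)^2\le E_y\big((x_i-\bar x_i)^2\big)\,E_y(s^2)\qquad\text{whenever }\deg s\le k .
\end{equation}

(i) Take $s=1$, sum over $i$, and use \eqref{eq:growth}.

(ii) We have $E_{\bar y}(F)=\bar f_z$, so $x(\bar y)=\bar x$ by (i). Suppose that $x\in K$ satisfies $f(x)\ne f(\bar x)$ and $f_j(x)\le f_j(\bar x)$ for all $j$. Then $x\in K_z$, and $F(x)<F(\bar x)$ because every $\lambda_j$ is positive. This contradicts the optimality of $\bar x$.

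(iii) By \eqref{eq:growth}, the nonnegative numbers $E_{\bar y}((x_i-\bar x_i)^2)$ all vanish. Then \eqref{eq:CS} gives $E_{\bar y}(x_is)=\bar x_iE_{\bar y}(s)$ whenever $\deg s\le k$. By induction, $\bar y_\alpha=\bar x^\alpha$ for $|\alpha|\le k+1$. Hence $M_{k_0}(\bar y)=v_{k_0}(\bar x)v_{k_0}(\bar x)^T$, which has rank one.
\end{proof}

\begin{remark}
Theorem 5.1 of \cite{LSJ} has one more hypothesis. It asks for some $\varrho\in\mathcal Q$ such that the set $\{x:F(x)=\bar f_z,\ \varrho(x)\ge0\}$ contains only finitely many critical points of certain subproblems. We did not use it, and it is in fact a consequence of Assumption~\ref{A1}: for $\varrho=F-\bar f_z-\delta\|x-\bar x\|^2$, that set is $\{\bar x\}$.
\end{remark}

\begin{example}
The numerical example of \cite{LSJ} has $K=\R^2_+$, $\lambda=(1,1,1)$, $z=(1,1)$ and
\[
f=\big((x_1-3)^2+(x_2-2)^2,\ x_1+x_2,\ x_1+2x_2\big).
\]
With $\bar x=(\frac74,\frac14)\in K_z$, the certificate of Theorem~\ref{thm:rep} can be taken to be
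\[
F-\tfrac{71}{8}-\|x-\bar x\|^2=\tfrac12\big(f_2(z)-f_2\big)\in\mathcal M_1 .
\]
So the first relaxation is exact, and every feasible $y$ of value at most $\frac{71}{8}+\eta$ satisfies $\|x(y)-\bar x\|\le\sqrt\eta$.
\end{example}

\section{Conclusions and further remarks}\label{sec:con}

The representation, finite convergence and extraction theorems of \cite{LSJ} all follow from one certificate of quadratic growth, and identity \eqref{eq:key} reduces that certificate to the strictly positive case. The multi-objective structure plays little part in the reduction. With $F(z)$ replaced by any constant above the optimal value, the same argument proves the scalar representation theorems \cite[Theorems 3.1 and 3.2]{JPL}.

Like the proof in \cite{LSJ}, ours gives no explicit bound on $\bar k$. Such a bound would require estimates for the exponent $N$ in \eqref{eq:key} and for the degrees in Lemma~\ref{lem:pos}. The existence and asymptotic convergence results \cite[Theorems 3.1 and 4.4]{LSJ} are separate from the theorems treated here, and we have neither used nor reproved them.

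\end{document}
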